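# The Price of Not Knowing the Controller's Sensor in LQG Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear quadratic Gaussian (LQG) control in which the controller has its own sensor and is assisted by an encoder that observes the state. Communication is measured by conditional directed information. Sabag, Tian, Kostina and Hassibi showed that an optimal encoder does not need the sensor's readings, but their encoder is computed from the sensor's model. We determine the worst-case loss when only the controller knows that model. Suppose that the plant has $m$ inputs and that each sensor in a family allows a given cost, above the full-state optimum, at $r>0$ nats per step. Then one encoder, which adds white noise to the weighted state-feedback signal, attains that cost for the whole family with at most
$$r+\frac m2\log\Big(1+\sqrt{1-e^{-2r/m}}\Big)$$
nats per step. For every $m$ and $r$, this value is exact in the worst case over plants, families and finite horizons, even among nonlinear encoders with memory. More generally, we find the entire worst-case region of rates and costs. The upper bounds do not require Gaussian noise. In the infinite horizon, they hold under stabilizability and detectability, and we prove the matching lower bound for linear encoders.

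## I. Introduction

A remote observer that assists a controller often knows little about the controller's own equipment. The local sensor may have been replaced or recalibrated, and one observer design may have to serve many installations. It is then unclear what the observer should send, since it cannot tell which parts of the state the controller already knows.

We study this question in the setting of Sabag, Tian, Kostina and Hassibi [1]. The controller measures $y_t=C_tx_t+v_t$, with noise covariance $V_t$, and receives a message $f_t$ from an encoder that observes the state. Extending Tanaka et al. [2], they reduced the trade-off between the LQG cost and the conditional directed information to a semidefinite program (SDP). They also proved that revealing $y_t$ to the encoder does not improve this trade-off. However, the optimal encoder is read off from the SDP, whose data include $(C_t,V_t)$. We ask how much is lost if the encoder does not know these matrices either.

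Our first result is a guarantee for an encoder that depends only on the linear quadratic regulator (LQR) solution and on one scalar gain. With a gain set by the cost target, it is within half a bit per input of the optimum for every sensor. With a gain set by a price on information, it is within a factor of two of the optimal sum of excess cost and priced information. Neither bound depends on the state dimension.

Our main result is a matching converse. We construct time-invariant plants and finite families of time-invariant sensors on which, over a suitable finite horizon, no encoder improves on this guarantee by more than an arbitrarily small amount. The competing encoder may be nonlinear, may have memory, and may try to learn the sensor from the closed-loop state. This identifies the worst-case region of rates and costs, and shows that the half bit and the factor of two are both optimal.

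Control with side information was solved for scalar plants in [3], and prefix-free codes with side information at both ends were given in [4]. A different lower bound for decoder-only side information appears in [5]. Recent work proves that linear encoders suffice for directed-information bounds with several encoders [6] and with a partially informed encoder [7]. In these works the design uses the model of the side information. Uncertain side information has been studied for memoryless sources under block coding [8], [9].

The closest precursor of our upper bound is Zamir's half-bit bound on the rate loss in Wyner–Ziv coding [10]. We adapt its additive-noise argument, which also underlies [11], to causal conditioning. Derpich and Østergaard [12] used additive-noise channels to bound the cost of causality for stationary Gaussian sources. Our bound on the control cost uses Stam's inequality [13], [14] and sharpens a relation between information and filtering error from [15]. One step of the converse is the volume count behind the data-rate theorem [16]. To our knowledge, the exact formula and its converse are new.

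Section II defines the problem. Section III states the results, and Section IV discusses examples. The proofs are in Section V.

## II. The setting and problem definition

The plant and the controller's measurement are
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t,\qquad u_t\in\mathbb R^m. \tag{1}$$
The vectors $x_1,w_t,v_t$ are independent zero-mean Gaussians, and $w_t,v_t$ have covariances $W_t,V_t$. We call $\mu=(C_t,V_t)_{t\le T}$ the *sensor*. The cost over the horizon $T$ is
$$J=\sum_{t=1}^T\mathbb E\big[x_{t+1}^\top Q_tx_{t+1}+u_t^\top R_tu_t\big],\qquad Q_t\succeq0,\quad R_t\succ0.$$
We write $x^t=(x_1,\dots,x_t)$, and logarithms are natural.

As in [1], an encoder is a sequence of kernels $P(f_t|f^{t-1},x^t)$, and a controller is a sequence of kernels $P(u_t|u^{t-1},f^t,y^t)$. Messages take values in arbitrary standard Borel spaces. The *rate* of such a policy is
$$\mathcal I=\frac1T\sum_{t=1}^TI(x^t;f_t\,|\,f^{t-1},y^t).$$

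The LQR recursion starts from $S_T=Q_T$ and reads
$$\Psi_t=R_t+B_t^\top S_tB_t,\quad K_t=\Psi_t^{-1}B_t^\top S_tA_t,\quad S_{t-1}=Q_{t-1}+A_t^\top S_tA_t-K_t^\top\Psi_tK_t. \tag{2}$$
Let $J_{\rm full}$ be the optimal cost under full state observation. By completion of squares, the *excess cost* is
$$\mathcal D=\frac{J-J_{\rm full}}T=\frac1T\sum_{t=1}^T\mathbb E\big|\Psi_t^{1/2}(u_t+K_tx_t)\big|^2. \tag{3}$$
For $\Delta>0$, let $\mathsf R_\mu(\Delta)$ be the infimum of $\mathcal I$ subject to $\mathcal D\le\Delta$ when the sensor is $\mu$. This is the quantity computed in [1].

Now let $\mathcal M$ be a family of sensors. A *common-encoder policy* consists of one encoder and one controller for each $\mu\in\mathcal M$. It yields a pair $(\mathcal I_\mu,\mathcal D_\mu)$ for each sensor. Define
$$\mathsf R_{\mathcal M}(\Delta)=\inf\Big\{\sup_{\mu\in\mathcal M}\mathcal I_\mu\ :\ \mathcal D_\mu\le\Delta\text{ for all }\mu\in\mathcal M\Big\},$$
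where the infimum is over common-encoder policies. Our aim is to find the *price of not knowing the sensor*,
$$\mathsf P_m(r)=\sup\big\{\mathsf R_{\mathcal M}(\Delta)-r\ :\ \mathsf R_\mu(\Delta)\le r\text{ for all }\mu\in\mathcal M\big\}.$$
The supremum ranges over plants with $m$ inputs and any state dimension, cost matrices, finite horizons, targets $\Delta>0$ and families $\mathcal M$.

## III. Results

We first give an encoder that serves every sensor, and then the converse. Together they determine the price. The infinite horizon is treated last.

### A. An encoder for all sensors

For a gain $\alpha>0$, consider the policy
$$f_t=\sqrt\alpha\,\Psi_t^{1/2}K_tx_t+n_t,\qquad u_t=-K_t\,\mathbb E[x_t|f^t,y^t], \tag{4}$$
where the $n_t\sim\mathcal N(0,I_m)$ are independent of each other and of the other noises. The encoder uses none of $C_t,V_t,W_t$. Only the controller's filter depends on them.

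**Theorem 1 (Achievability).** *For every sensor with $\mathsf R_\mu(\Delta)\le r$ and every $\alpha>0$, the policy (4) satisfies*
$$\mathcal I\le r+\frac m2\log\Big(1+\frac{\alpha\Delta}m\Big),\qquad \mathcal D\le\frac m\alpha\big(1-e^{-2\mathcal I/m}\big). \tag{5}$$
*This remains true under either or both of the following extensions.*

1. *The encoders in the definition of $\mathsf R_\mu$ may also observe $y^t$.*
2. *The variables $x_1,w_t,v_t,C_t$ have any joint law under which $x_1$ and $w_t$ are square integrable, and $w_t$ has mean zero and is independent of $(x_1,w^{t-1},v^t,C^t)$. Here $C_t$ is revealed to the controller as part of $y_t$.*

Fix $r,\Delta>0$ and put $\beta=\alpha\Delta/m$. Substituting the first inequality of (5) into the second gives
$$\mathcal I\le r+\frac m2\log(1+\beta),\qquad \mathcal D\le\Delta\,\varphi(\beta),\qquad \varphi(\beta)=\frac{1+\beta-e^{-2r/m}}{\beta(1+\beta)}. \tag{6}$$
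Thus, if every sensor in a family allows $(r,\Delta)$, a common encoder meets any prescribed pair of bounds in the region
$$\mathcal A_m(r,\Delta)=\bigcup_{\beta>0}\Big\{(r',\Delta'):\ r'\ge r+\frac m2\log(1+\beta),\ \ \Delta'\ge\Delta\varphi(\beta)\Big\}.$$

### B. The converse

No point outside this region can be guaranteed, even on average over the family.

**Theorem 2 (Converse).** *Let $m\ge1$ and $r,\Delta>0$, and let $\mathcal K\subset[0,\infty)^2$ be compact and disjoint from $\mathcal A_m(r,\Delta)$. There exist a stable time-invariant plant with $m$ inputs and $W\succ0$, time-invariant cost matrices, a finite family $\mathcal M$ of time-invariant sensors with a common $V\succ0$, and a finite horizon $T$, such that:*

1. *$\mathsf R_\mu(\Delta)\le r$ for every $\mu\in\mathcal M$;*
2. *for every common-encoder policy, the average of $(\mathcal I_\mu,\mathcal D_\mu)$ over $\mathcal M$ lies outside $\mathcal K$.*

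The state dimension and the horizon of the construction grow as $\mathcal K$ approaches the boundary of the region.

### C. The price

**Theorem 3 (Exact price).** *For all $m\ge1$ and $r>0$,*
$$\mathsf P_m(r)=\frac m2\log\Big(1+\sqrt{1-e^{-2r/m}}\Big).$$
*The upper bound is met by (4) with $\alpha=\frac m\Delta\sqrt{1-e^{-2r/m}}$.*

This gain uses the rate budget $r$. The next two choices do not, and they compare the encoder with the optimum for each sensor separately.

**Corollary 1.** *For every plant, finite horizon and sensor:*

1. *With $\alpha=m/\Delta$, the policy (4) has $\mathcal D\le\Delta$ and $\mathcal I\le\mathsf R_\mu(\Delta)+\frac m2\log2$.*
2. *For $\lambda>0$ and $\alpha=2/\lambda$, its value of $\mathcal D+\lambda\mathcal I$ is at most twice the infimum over all policies designed for that sensor.*

*Neither $\frac m2\log2$ nor the factor two can be replaced by a smaller constant valid for all plants, horizons and families, whatever common encoder is used.*

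By [1, Th. 1], an encoder gains nothing from seeing a Gaussian measurement with a known model. This fails for random measurement matrices, and the worst case can be stated exactly.

**Corollary 2.** *Let the measurement matrix be random, independent of the initial state and the noises, and revealed as part of the controller's measurement. If $(r,\Delta)$, with $r,\Delta>0$, is attainable by an encoder that sees $y^t$, then every point of $\mathcal A_m(r,\Delta)$ is attainable by one that does not. No other point is guaranteed over all plants and finite horizons.*

### D. The infinite-horizon setting

Let the plant, cost matrices and sensors be time-invariant, with $(A,B)$ stabilizable and $(A,Q^{1/2})$ detectable. Let $(S,K,\Psi)$ be the stabilizing stationary solution of (2). We now let $\mathcal I$ denote the limit superior of the rate, and set $\mathcal D=\limsup_TJ/T-\operatorname{Tr}(SW)$.

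Call an encoder *linear* if $f_t=\sum_{k\le t}D_{t,k}x_k+n_t$ with independent Gaussian noise vectors $n_t$. The optimal encoders of [1], [2] are of this form.

**Theorem 4 (Infinite horizon).**

1. *If some policy attains $\mathcal I\le r$ and $\mathcal D\le\Delta$ for a sensor, then (4), with the stationary $K$ and $\Psi$, satisfies (5) for that sensor.*
2. *Theorem 2 holds in the infinite horizon when the common encoder is required to be linear.*

We do not claim the second part for arbitrary encoders. With unlimited time, a controller could signal the identity of a fixed sensor through the plant.

## IV. Examples

### A. The size of the price

For a single input, Theorem 3 gives the following values in bits per step.

| Rate with a known sensor | 0.01 | 0.1 | 0.5 | 1 | 2 | $\infty$ |
|---|---|---|---|---|---|---|
| Worst-case additional rate | 0.080 | 0.222 | 0.386 | 0.450 | 0.488 | 0.5 |

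As $r\to0$, we have $\mathsf P_m(r)\sim\sqrt{mr/2}$ in nats. At equal cost, the relative loss in rate is therefore unbounded.

A small concession in cost removes this effect. Taking $\alpha=2r/(\gamma\Delta)$ in (5) gives $\mathcal I\le(1+1/\gamma)r$ and $\mathcal D\le(1+\gamma)\Delta$, for every $\gamma>0$ and every $m$.

### B. Ordered families and scalar systems

Suppose that all $V_t\succ0$, and that one sensor in $\mathcal M$ has the smallest $C_t^\top V_t^{-1}C_t$ at all times, in the semidefinite order. Use the memoryless Gaussian encoder that [1] designs for this sensor. By the Kalman recursions [1, Lemma 1], a better sensor decreases every error covariance, and hence both the rate and the cost. Such a family carries no price. This covers every finite family of noisy time-invariant sensors for a scalar plant.

### C. A sensor with an echo

The families of Theorem 2 have the following form. The controller must cancel a white signal $z_t$ of large variance, and it measures
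$$y_t\approx\xi_t-a\xi_{t-L},\qquad \xi_t=z_t+s^j_t,\qquad a>1.$$
Here $s^j$ is one of many unit-variance interference signals in the state. Inverting the echo is an unstable recursion. An encoder that knows $j$ stabilizes it with about $m\log a$ nats per step, by describing $\xi_t$.

An encoder that does not know $j$ cannot afford to describe every interference signal, so it must describe $z_t$ instead. If it does not know $L$ either, it cannot shape its noise spectrum to suit the echo. The proof turns these two obstacles into inequalities that hold for arbitrary encoders.

## V. Proofs

We realize a randomized controller as a function of its observations and of an independent variable $U$. Let $x^0_t$ and $y^0_t$ be the state and measurement produced by the same noises with zero input.

**Lemma 1.** *Consider any policy, possibly with $y^t$ available at the encoder. Let $\Omega$ be any function of the initial state, the plant and sensor noises, and the measurement matrices. Then*
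$$\sum_{t=1}^T I(\Omega;f_t\,|\,f^{t-1},y^{0,t},U)\le T\mathcal I. \tag{7}$$
*Moreover, $u_t$ and $x_t-x^0_t$ are functions of $(f^t,y^{0,t},U)$.*

*Proof.* The difference $x_t-x_t^0$ is a linear function of $u^{t-1}$. By induction, $(f^{t-1},y^t,U)$ and $(f^{t-1},y^{0,t},U)$ determine each other. This gives the last assertion. Given $(x^t,y^t,f^{t-1})$, the message $f_t$ is independent of $(\Omega,U)$. Hence
$$I(x^t;f_t|f^{t-1},y^t)\ge I(\Omega,U;f_t|f^{t-1},y^t)\ge I(\Omega;f_t|f^{t-1},y^t,U).\qquad\blacksquare$$

We repeatedly use the maximum-entropy bound: if $X\in\mathbb R^k$ and $\hat X$ is a function of $Y$, then $h(X|Y)\le\frac k2\log\big(2\pi e\,\mathbb E|X-\hat X|^2/k\big)$.

### A. Proof of Theorem 1 (Achievability)

By continuity of (5), we may assume that some policy attains $(r,\Delta)$. Denote its messages by $g_t$, put $g_0=U$, and include $g_0$ in $g^t$. Let $\Omega=(x_1,w^T,v^T,C^T)$ and $z_t=\Psi_t^{1/2}K_tx_t^0$. In this proof we write $y_t$ for $y^0_t$. By Lemma 1 and (3), there are functions $\hat z_t$ of $(g^t,y^t)$ such that
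$$\sum_tI(\Omega;g_t|g^{t-1},y^t)\le Tr,\qquad\sum_t\mathbb E|z_t-\hat z_t|^2\le T\Delta. \tag{8}$$

The controller in (4) can subtract the effect of its past inputs from its observations. Its rate and excess cost are therefore
$$T\mathcal I=\sum_t\big[h(f_t|f^{t-1},y^t)-h(n_t)\big],\qquad T\mathcal D=\sum_t\operatorname{mmse}(z_t|f^t,y^t),$$
where now $f_t=\sqrt\alpha z_t+n_t$. We place both policies on one probability space, with $n^T$ independent of $(\Omega,g^T)$.

*The rate.* Write
$$h(f_t|f^{t-1},y^t)=h(f_t|f^{t-1},y^t,g^t)+\sum_{k=0}^tI(f_t;g_k|f^{t-1},y^t,g^{k-1}). \tag{9}$$
Estimate $f_t$ by $\sqrt\alpha\hat z_t$. The maximum-entropy bound, concavity and (8) give
$$\sum_t\big[h(f_t|f^{t-1},y^t,g^t)-h(n_t)\big]\le\frac{mT}2\log\Big(1+\frac{\alpha\Delta}m\Big).$$

The terms of (9) with $k=0$ vanish, because $U$ is independent of $(f^T,y^T)$. For fixed $k\ge1$, expand $I(f^T,y^T;g_k|g^{k-1},y^k)$ by the chain rule in the order $f^{k-1},f_k,y_{k+1},f_{k+1},\dots$. Every term of (9) with this $k$ appears in the expansion. Therefore
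$$\sum_{t\ge k}I(f_t;g_k|f^{t-1},y^t,g^{k-1})\le I(\Omega,n^T;g_k|g^{k-1},y^k)=I(\Omega;g_k|g^{k-1},y^k).$$
Summing over $k$ and using (8) proves the first inequality of (5).

*The cost.* Condition on a value of $(f^{t-1},y^t)$. Let $i$ be the resulting mutual information between $z_t$ and $f_t$, and let $D$ be the minimum mean-square error of $z_t$ given $f_t$. The score of $f_t$ is $-\mathbb E[n_t|f_t]$, so its Fisher information is $\mathcal J(f_t)=m-\alpha D$.

Stam's inequality [13], [14] states that $\mathcal J(X)\,e^{2h(X)/m}\ge2\pi e\,m$ for a square-integrable $X\in\mathbb R^m$ with a smooth density. Since $h(f_t)=i+\frac m2\log2\pi e$, it gives
$$\alpha D\le m\big(1-e^{-2i/m}\big).$$
The right side is concave in $i$. Averaging over the conditioning value and over $t$ proves the second inequality. No step used Gaussianity of the plant or sensor noise. $\blacksquare$

### B. Proof of Theorem 2 (Converse)

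We need a continuity property of estimation errors. Total variation distance means $\sup_E|\mathbb P(E)-\mathbb P'(E)|$.

**Lemma 2.** *Let $X\sim\mathcal N(0,1)$ under two laws $\mathbb P,\mathbb P'$ at total variation distance at most $\tau$. For every $\sigma$-field $\mathcal G$,*
$$\big|\operatorname{mmse}_{\mathbb P}(X|\mathcal G)-\operatorname{mmse}_{\mathbb P'}(X|\mathcal G)\big|\le4\tau^{1/4}.$$

*Proof.* Clip both $X$ and $\mathbb E_{\mathbb P}[X|\mathcal G]$ to $[-c,c]$. The squared difference of the clipped variables is at most $4c^2$, and its $\mathbb P$-mean is at most $\operatorname{mmse}_{\mathbb P}$. Its $\mathbb P'$-mean is therefore at most $\operatorname{mmse}_{\mathbb P}+4c^2\tau$. Clipping changes $X$ by $(|X|-c)_+\le X^2/(4c)$. Hence
$$\sqrt{\operatorname{mmse}_{\mathbb P'}}\le\sqrt{\operatorname{mmse}_{\mathbb P}}+2c\sqrt\tau+\frac{\sqrt3}{4c}.$$
For $c=\tau^{-1/4}/2$, the last two terms sum to at most $2\tau^{1/4}$. The result follows by symmetry, since both square roots are at most one. $\blacksquare$

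**Reduction to one rectangle.** The function $\varphi$ is continuous and tends to infinity as $\beta\to0$. Hence finitely many rectangles $[0,r')\times[0,\Delta')$ with
$$r'=r+\frac m2\log(1+\beta),\qquad\Delta'<\Delta\varphi(\beta),\qquad\beta>0$$
cover $\mathcal K$. Every requirement below asks that a parameter be sufficiently close to a limit that does not depend on the rectangle. It therefore suffices to treat one rectangle.

Put $q=(1-e^{-2r/m})/\beta$. Choose $a\in(1,e^{r/m})$ and $\eta>0$ so that, with $\kappa=(1-a^{-2})^{-1}$,
$$\delta:=(1+\eta)\frac{\Delta'}\Delta\ <\ 1+2q-(1+2q+\kappa q^2)\big(1-a^2e^{-2r'/m}\big). \tag{10}$$
This is possible because, at $a=e^{r/m}$, the right side equals $(1+q)/(1+\beta)=\varphi(\beta)$.

**The plant and the sensors.** The remaining parameters are integers $M,N$ and $T>M$, and reals $\epsilon,\sigma>0$. Every signal below lies in $\mathbb R^m$ and vanishes at times $t\le0$. The driving noises are independent, white and Gaussian, with independent coordinates. Variances are per coordinate. The state consists of:

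- a white signal $z_t$ of variance $\sigma^2$;
- an actuated component $p_t=u_{t-1}+2z_{t-1}+w^p_t$, where $w^p_t$ has variance $\sigma^2$;
- for each $j\le N$, a white signal $s^j_t$ of variance one;
- for each $j\le N$, a delay line $b^{j,k}_t=b^{j,k-1}_{t-1}+w^{j,k}_t$, $1\le k\le M$, with input $b^{j,0}_t=\xi^j_t:=z_t+s^j_t$ and noises of variance $\epsilon$.

The matrix $A$ is nilpotent and $W\succ0$. The stage cost is $\frac12(|p_{t+1}|^2+|u_t|^2)$. Since $\frac12(|u+2z|^2+|u|^2)=|u+z|^2+|z|^2$, the excess cost is
$$\mathcal D=\frac1T\sum_t\mathbb E|d_t|^2,\qquad d_t=z_t+u_t.$$

For $1\le j\le N$ and $1\le L\le M$, the sensor $\mu=(j,L)$ measures $y_t=\xi^j_t-ab^{j,L}_t+v^j_t$, where $v^j_t$ has variance $\epsilon$. We drop the index $j$ when $\mu$ is fixed. Then
$$y_t=\xi_t-a\xi_{t-L}+\nu_t,\qquad\nu_t=v^j_t-a\sum_{i=0}^{L-1}w^{j,L-i}_{t-i}. \tag{11}$$
The $\nu_t$ are independent of each other and of $(z,s)$. Their variances lie between $\epsilon$ and $\bar\epsilon=(1+a^2M)\epsilon$. The control does not affect $y$.

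We show that each sensor allows the pair $(r,m(1+\eta))$, and that no common-encoder policy has
$$\operatorname{avg}_\mu\mathcal I_\mu\le r',\qquad\operatorname{avg}_\mu\mathcal D_\mu\le m\delta. \tag{12}$$
Multiplying the cost by $\Delta/(m(1+\eta))$ then proves the theorem. The argument consists of five claims:

1. An encoder that knows the sensor attains the first pair.
2. Under (12), the state reveals almost nothing about the sensor.
3. Stabilizing the echo leaves little rate for resolving $s$.
4. Ignorance of $j$ makes $d$ nearly orthogonal to a filtered version of $s$.
5. Ignorance of $L$ makes the estimate of $s$ nearly uncorrelated at multiples of $L$.

**Claim 1.** *For small $\bar\epsilon$, each sensor allows $(r,m(1+\eta))$ at every horizon.*

Let $f_t$ be $\xi_t$ plus white Gaussian noise of variance $\eta$, and let $u_t=-f_t$. Then $\mathcal D=m(1+\eta)$. Let $P^+_t$ and $P_t$ be the variances of $\xi_t$ given $(f^{t-1},y^t)$ and $(f^t,y^t)$, with $P_t=0$ for $t\le0$. By (11),
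$$P_t^+\le a^2P_{t-L}+\bar\epsilon,\qquad P_t=\frac{\eta P_t^+}{\eta+P_t^+}.$$
Put $c=e^{2r/m}$ and require $\bar\epsilon\le\eta(c-a^2)(1-1/c)$. Induction gives $P_t^+\le\eta(c-1)$ and $P_t\le\eta(1-1/c)$. Each step therefore carries $\frac m2\log(1+P_t^+/\eta)\le r$ nats.

From now on, suppose that a common-encoder policy satisfies (12). Let $\omega^j$ collect the noises $s^j,v^j,w^{j,1},\dots,w^{j,M}$ up to time $T$. Put $\Omega=(z^T,\omega^1,\dots,\omega^N)$, and let $\mathbb P_\mu$ be the law of $(\Omega,U,f^T)$ when the sensor is $\mu$. The law of $(\Omega,U)$ is the same for all $\mu$.

**Claim 2.** *Any two of the laws $\mathbb P_\mu$ are at total variation distance at most $\tau=\sqrt{NMmT\delta}/\sigma$.*

Let $\mathbb Q$ be the law obtained by running the same encoder while applying the input $-z_t$. Include $p^T$ in both laws. The encoder kernels agree. Given $(\Omega,U,p^t,f^t)$, the two laws of $p_{t+1}$ are Gaussians of variance $\sigma^2$ whose means differ by $d_t$. The chain rule and (12) give
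$$D_{\rm KL}(\mathbb P_\mu\|\mathbb Q)\le\frac{T\mathcal D_\mu}{2\sigma^2}\le\frac{NMmT\delta}{2\sigma^2}.$$
Pinsker's inequality and the triangle inequality prove the claim.

**Conventions.** All entropies, informations and conditional means below are also conditioned on $U$, which we suppress. For sequences $X,Y$ that may depend on $\mu$, put
$$\langle X,Y\rangle_\mu=\frac1{mT}\sum_{t=1}^T\mathbb E_\mu[X_t^\top Y_t],\qquad\langle X,Y\rangle=\operatorname{avg}_\mu\langle X,Y\rangle_\mu,$$
with the corresponding norms. Let $\tilde d=d+s=\xi+u$. Then $\|d\|^2\le\delta$ and $\|\tilde d\|\le1+\sqrt\delta$.

The symbol $o(1)$ denotes a quantity that tends to zero with
$$\theta=\bar\epsilon+\frac1M+\frac1N+\frac1\sigma+\frac MT\log\frac T\epsilon+\tau,$$
uniformly over policies satisfying (12), for fixed $m,a,q,r',\delta$.

Let $\mathcal H^j$ be the $\sigma$-field generated by $\xi^j,v^j,w^{j,1},\dots,w^{j,M}$ up to time $T$. It does not depend on $L$, and it determines $y^T$ for every sensor $(j,L)$. Define
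$$\hat s=\mathbb E_\mu[s^T\,|\,f^T,\mathcal H^j],\qquad\rho_\mu=\|\hat s\|_\mu^2,\qquad\rho=\|\hat s\|^2,\qquad(GX)_t=\sum_{k\ge0}a^{-k}X_{t-kL}.$$

**Claim 3.** *We have $\rho\le1-a^2e^{-2r'/m}+o(1)$.*

Fix $\mu$. Since $\sigma(y^T)\subset\mathcal H^j\subset\sigma(\Omega)$, inequality (7) and the chain rule give
$$T\mathcal I_\mu\ge I(\Omega;f^T|\mathcal H^j)+\sum_tI(\mathcal H^j;f_t|f^{t-1},y^t). \tag{13}$$
Given $\mathcal H^j$, the coordinates of $s^T$ are independent Gaussians of variance $\sigma^2/(1+\sigma^2)$. The mean-square error of $\hat s$ per coordinate is $1-\rho_\mu$. Therefore
$$I(\Omega;f^T|\mathcal H^j)\ge\frac{mT}2\log\frac{\sigma^2}{(1+\sigma^2)(1-\rho_\mu)}. \tag{14}$$

For the sum in (13), let $\xi_{\rm end}=(\xi_{T-L+1},\dots,\xi_T)$, and replace $\mathcal H^j$ by its function $(y^T,\xi_{\rm end})$. The resulting informations are finite and telescope, giving the lower bound
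$$h(y^T,\xi_{\rm end})-\sum_th(y_t|f^{t-1},y^{t-1})-h(\xi_{\rm end}|f^T,y^T). \tag{15}$$

Given $\nu_{L+1},\dots,\nu_T$, the map $(\xi^T,\nu^L)\mapsto(y^T,\xi_{\rm end})$ is affine. Solving (11) backward in time shows that its determinant has modulus $a^{m(T-L)}$. Thus
$$h(y^T,\xi_{\rm end})\ge h(\xi^T)+\frac{mL}2\log(2\pi e\epsilon)+m(T-L)\log a. \tag{16}$$

Next, estimate $y_t$ by $au_{t-L}$. The error is $\xi_t-a\tilde d_{t-L}+\nu_t$, whose norm is at most $\sqrt{1+\sigma^2}+a\|\tilde d\|_\mu+\sqrt{\bar\epsilon}$. Hence
$$\sum_th(y_t|f^{t-1},y^{t-1})\le h(\xi^T)+mT\,\frac{a\|\tilde d\|_\mu+\sqrt{\bar\epsilon}}\sigma.$$
Estimating $\xi_t$ by $-u_t$ gives $h(\xi_{\rm end}|f^T,y^T)\le\frac{mL}2\log\big(2\pi eT\|\tilde d\|^2_\mu/L\big)$. Consequently, (15) is at least
$$mT\Big[\log a-\frac{a\|\tilde d\|_\mu+\sqrt{\bar\epsilon}}\sigma-\frac M{2T}\log\Big(1+\frac{a^2T\|\tilde d\|_\mu^2}\epsilon\Big)\Big].$$
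Insert this bound and (14) into (13), and average over $\mu$ using Jensen's inequality. We obtain $r'/m\ge\log a-\frac12\log(1-\rho)-o(1)$, which proves the claim.

**Claim 4.** *We have $\langle d,Gs\rangle=o(1)$.*

Choose $\mu_0=(j_0,L_0)$ with $\mathcal I_{\mu_0}\le r'$. Under $\mathbb P_{\mu_0}$, put $\gamma_j=I(\omega^j;f^T,z^T)/(mT)$. We have $\mathcal H^{j_0}\subset\sigma(z^T,\omega^{j_0})\subset\sigma(\Omega)$, and $z^T,\omega^1,\dots,\omega^N$ are independent. So (13) yields
$$mT\sum_{j\ne j_0}\gamma_j\le I(\Omega;f^T|z^T,\omega^{j_0})\le I(\Omega;f^T|\mathcal H^{j_0})\le Tr'. \tag{17}$$

For any $\mu=(j,L)$, define the following functions of $\omega^j$:
$$\bar y_t=s_t-as_{t-L}+\nu_t,\qquad\zeta_t=(G\bar y)_t=s_t-(a-a^{-1})(Gs)_{t-L}+(G\nu)_t. \tag{18}$$
The variance of $\zeta_t$ is at most $1+(a-a^{-1})^2\kappa+\kappa\bar\epsilon=a^2+\kappa\bar\epsilon$. Let $\mathcal G_t=\sigma(f^T,z^T,\bar y^{t-1})$, and note that $\zeta_t-\bar y_t$ is $\mathcal G_t$-measurable.

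Inequality (16) also holds with $(\bar y,s)$ in place of $(y,\xi)$. Subtracting the entropy of the last $L$ samples of $s$ gives
$$h(\bar y^T)\ge\frac{mT}2\log(2\pi ea^2)-\frac{mL}2\log\frac{a^2}\epsilon.$$
For $j\ne j_0$, under $\mathbb P_{\mu_0}$,
$$\sum_th(\zeta_t|\mathcal G_t)=h(\bar y^T|f^T,z^T)\ge h(\bar y^T)-mT\gamma_j.$$
The maximum-entropy bound and $e^{-x}\ge1-x$ now give
$$\frac1{mT}\sum_t\operatorname{mmse}_{\mu_0}(\zeta_t|\mathcal G_t)\ge a^2(1-2\gamma_j)-o(1).$$

By Claim 2 and Lemma 2, applied to each coordinate, the same bound holds under $\mathbb P_\mu$. Put $\hat\zeta_t=\mathbb E_\mu[\zeta_t|\mathcal G_t]$. Then $\|\hat\zeta\|_\mu^2\le2a^2\gamma_j+o(1)$ for $j\ne j_0$. For $j=j_0$ we have $\|\hat\zeta\|^2_\mu\le a^2+\kappa\bar\epsilon$. Averaging and using (17) shows that $\|\hat\zeta\|=o(1)$.

Under $\mathbb P_\mu$, the variable $d_{t-L}$ is $\mathcal G_t$-measurable, because $(z^T,\bar y^{t-1})$ determines $y^{t-1}$. Thus
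$$|\langle d_{\cdot-L},\zeta\rangle|\le\|d\|\,\|\hat\zeta\|=o(1).$$
Substitute (18). By causality, $d_{t-L}$ is independent of $s_t$. The term $G\nu$ contributes at most $\sqrt{\delta\kappa\bar\epsilon}$. Therefore $\langle d_{\cdot-L},(Gs)_{\cdot-L}\rangle=o(1)$. This differs from $\langle d,Gs\rangle$ only by the last $L$ time steps, which contribute at most $\sqrt{\delta\kappa M/T}$. The claim follows.

**Claim 5.** *With $F=I+qG$, we have $\|F\hat s\|^2\le(1+2q+\kappa q^2)\rho+o(1)$.*

The filter $F$ has coefficients $c_0=1+q$ and $c_k=qa^{-k}$, $k\ge1$, at the lags $kL$. They are summable, and $\sum_kc_k^2=1+2q+\kappa q^2$. Extend $\hat s$ by zero outside $[1,T]$, and put
$$\psi_\mu(\ell)=\frac1{mT}\sum_t\mathbb E_\mu[\hat s_t^\top\hat s_{t+\ell}].$$
Summing the squared output of $F$ over all times gives
$$\|F\hat s\|_\mu^2\le\sum_{k,k'\ge0}c_kc_{k'}\,\psi_\mu(|k-k'|L). \tag{19}$$

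The covariance matrix $\Sigma_\mu$ of $\hat s\in\mathbb R^{mT}$ satisfies $0\preceq\Sigma_\mu\preceq I$. By Cauchy–Schwarz,
$$\sum_{\ell\ge0}\psi_\mu(\ell)^2\le\frac{\operatorname{Tr}(\Sigma_\mu^2)}{mT}\le1.$$
The $\sigma$-field defining $\hat s$ does not depend on $L$. Lemma 2, applied to each unit linear functional of $s^T$, therefore bounds the operator norm of $\Sigma_{(j,L)}-\Sigma_{(j,1)}$ by $4\tau^{1/4}$. For each integer $i\ge1$, another use of Cauchy–Schwarz gives
$$\frac1M\sum_{L=1}^M|\psi_{(j,L)}(iL)|\le\frac1M\sum_{L=1}^M|\psi_{(j,1)}(iL)|+4\tau^{1/4}\le M^{-1/2}+4\tau^{1/4}.$$
After averaging over $\mu$, the terms of (19) with $k\ne k'$ thus sum to $o(1)$. The remaining terms give the claim.

**End of the proof.** The sequence $\tilde d=\xi+u$ is a function of $(f^T,\mathcal H^j)$. By Claim 4 and $\langle s,Gs\rangle=1$,
$$\langle\tilde d,F\hat s\rangle=\langle\tilde d,Fs\rangle=\langle\tilde d,s\rangle+q+o(1).$$
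Also, $\|\tilde d\|^2-2\langle\tilde d,s\rangle=\|d\|^2-1$. Claim 5 now yields
$$0\le\|\tilde d-F\hat s\|^2\le\|d\|^2-1-2q+(1+2q+\kappa q^2)\rho+o(1).$$
Together with Claim 3, this gives
$$\delta\ge1+2q-(1+2q+\kappa q^2)\big(1-a^2e^{-2r'/m}\big)-o(1).$$
Choose $M$ and $N$ large, then $\epsilon$ small, then $T$ large, and finally $\sigma$ large. This meets the requirement of Claim 1 and makes $\theta$ arbitrarily small, contradicting (10). $\blacksquare$

### C. Proofs of Theorem 3 and the corollaries

*Theorem 3.* Let $\beta_*=\sqrt{1-e^{-2r/m}}$, so that $\varphi(\beta)=(\beta+\beta_*^2)/(\beta+\beta^2)$. Since $\varphi(\beta_*)=1$, (6) gives the upper bound. For $0<\beta<\beta_*$, we have $\varphi>1$ on $(0,\beta]$. Theorem 2 therefore applies to
$$\mathcal K=\Big[0,\,r+\frac m2\log(1+\beta)\Big]\times[0,\Delta].$$
It gives $\mathsf P_m(r)\ge\frac m2\log(1+\beta)$. Let $\beta\uparrow\beta_*$. $\blacksquare$

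*Corollary 1.* The first part is immediate from (5). Its sharpness follows from Theorem 3 as $r\to\infty$.

For the second part, let any policy attain $(r,\Delta)$. With $\alpha=2/\lambda$, (5) gives $\lambda\mathcal I\le\lambda r+\Delta$ and $\mathcal D\le\lambda\mathcal I$. Hence $\mathcal D+\lambda\mathcal I\le2(\Delta+\lambda r)$.

For sharpness, take $\Delta=\lambda r$, put $x=2r/m$, and fix $c\in(0,3)$. Every point of $\mathcal A_m(r,\Delta)$ satisfies, for some $\beta>0$,
$$\frac{\Delta'+\lambda r'}{\lambda r}\ge1+\varphi(\beta)+\frac{\log(1+\beta)}x\ge1+\frac{1+(1-e^{-x})/\beta+\beta/x}{1+\beta}.$$
For small $x$, the last fraction exceeds $c$ for all $\beta$. Indeed, its numerator minus $c(1+\beta)$ is at least
$$1-c+2\sqrt{(1-e^{-x})(1/x-c)},$$
which tends to $3-c>0$ as $x\to0$.

Apply Theorem 2 to the triangle $\{\Delta'+\lambda r'\le(1+c)\lambda r\}$. Every common-encoder policy has $\mathcal D_\mu+\lambda\mathcal I_\mu>(1+c)\lambda r$ for some sensor, while the optimum for each sensor is at most $2\lambda r$. Let $c\uparrow3$. $\blacksquare$

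*Corollary 2.* Achievability is Theorem 1 with both extensions. For the converse, draw the sensor uniformly from the family of Theorem 2. Its matrix $C$ identifies it, so an encoder that sees $y_1$ attains $(r,\Delta)$ by Claim 1. An encoder that does not see $y$ is a common encoder, and its rate and cost are the averages over $\mu$. $\blacksquare$

### D. Proof of Theorem 4 (Infinite horizon)

*Part 1.* Put $\Phi=S-Q\succeq0$ and $E_T=\sum_{t\le T}\mathbb E|\Psi^{1/2}(u_t+Kx_t)|^2$. Completion of squares gives
$$J+\mathbb E[x_{T+1}^\top\Phi x_{T+1}]=\mathbb E[x_1^\top\Phi x_1]+T\operatorname{Tr}(SW)+E_T. \tag{20}$$

Consider the policy that attains $(r,\Delta)$. By detectability, choose $Y$ with $A-YQ^{1/2}$ stable, and write
$$x_{t+1}=(A-YQ^{1/2})x_t+YQ^{1/2}x_t+Bu_t+w_t.$$
Finite average cost then implies $\sum_{t\le T}\mathbb E|x_t|^2=O(T)$. For fixed $\gamma>0$ and large $T$, some $T'\in[T,(1+\gamma)T]$ thus has $\mathbb E|x_{T'+1}|^2=O(1)$. Apply (20) at $T'$, use $E_T\le E_{T'}$, and let $\gamma\to0$. This shows that $\limsup E_T/T\le\Delta$.

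Hence (8) holds at every large horizon with $z_t=\Psi^{1/2}Kx^0_t$, and with bounds tending to $r$ and $\Delta$. The proof of Theorem 1 then bounds the rate and $\limsup E_T/T$ of the policy (4) as in (5). For that policy, (20) and $\Phi\succeq0$ give $\mathcal D\le\limsup E_T/T$.

*Part 2.* Use the plant and family of Section V-B. Claim 1 holds at all horizons. For a linear encoder, the controller can subtract the effect of its inputs. We may therefore replace $f_t$ by $\sum_{k\le t}D_{t,k}x^0_k+n_t$, and both assertions of Lemma 1 remain valid.

After this replacement, $\mathbb P_\mu$ does not depend on $\mu$, so Claims 3–5 hold with $\tau=0$. For fixed $M,N,\epsilon,\sigma$, the quantity $\theta$ now stays small for all large $T$. Thus (12) fails at all large horizons. If the average of the infinite-horizon pairs lay in one of the rectangles $[0,r')\times[0,\Delta')$, then (12) would hold at all large horizons, since the family is finite. This is a contradiction. $\blacksquare$

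## VI. Conclusions

An encoder that knows nothing about the controller's sensor can send the weighted LQR signal through white noise. In the worst case over plants, sensor families and finite horizons, no encoder does better. At equal cost, the loss is exactly $\frac m2\log\big(1+\sqrt{1-e^{-2r/m}}\big)$ nats per step.

As in [1], these results concern conditional directed information, and we have not constructed digital codes. The exact price at a fixed state dimension remains open.

## References

[1] O. Sabag, P. Tian, V. Kostina and B. Hassibi, "Reducing the LQG cost with minimal communication," arXiv:2109.12246, 2021.

[2] T. Tanaka, P. Mohajerin Esfahani and S. K. Mitter, "LQG control with minimum directed information: Semidefinite programming approach," *IEEE Trans. Autom. Control*, vol. 63, no. 1, 2018.

[3] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in scalar LQG control and tracking with side information," in *Proc. Allerton Conf.*, 2018.

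[4] T. C. Cuvelier and T. Tanaka, "Rate of prefix-free codes in LQG control systems with side information," arXiv:2101.09329, 2021.

[5] O. Lev and A. Khina, "Gauss–Markov source tracking with side information: Lower bounds," arXiv:2004.08409, 2020.

[6] S. Li, T. Tanaka and H. Kim, "Rate lower bounds for multi-sensor networked control and their application to decoder side information," arXiv:2607.04172, 2026.

[7] S. Li and H. Kim, "Minimum rate for partially observable linear systems with side information: LQG plants and Gaussian-Markov sources," arXiv:2608.26917, 2026.

[8] C. Heegard and T. Berger, "Rate distortion when side information may be absent," *IEEE Trans. Inf. Theory*, vol. 31, no. 6, 1985.

[9] S. Watanabe and S. Kuzuoka, "Universal Wyner–Ziv coding for distortion constrained general side information," *IEEE Trans. Inf. Theory*, vol. 60, no. 12, 2014.

[10] R. Zamir, "The rate loss in the Wyner–Ziv problem," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.

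[11] R. Zamir and M. Feder, "On universal quantization by randomized uniform/lattice quantizers," *IEEE Trans. Inf. Theory*, vol. 38, no. 2, 1992.

[12] M. S. Derpich and J. Østergaard, "Improved upper bounds to the causal quadratic rate-distortion function for Gaussian stationary sources," *IEEE Trans. Inf. Theory*, vol. 58, no. 5, 2012.

[13] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Information and Control*, vol. 2, 1959.

[14] A. Dembo, T. M. Cover and J. A. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, vol. 37, no. 6, 1991.

[15] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[16] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, no. 2, 2004.
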